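# Nonconcave Penalized Likelihood in Smooth Singular Models: Oracle Properties and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Li (2001) proved the oracle property for a local maximizer of the SCAD penalized likelihood, assuming identifiability and a nonsingular Fisher information. Mixtures, factor models and neural networks can violate both assumptions. We remove both and treat the global maximizer. The model is correctly specified, the observations are independent and identically distributed, and the parameter ranges over a compact box of fixed dimension. The target is a sparsest parameter that gives the true distribution.

The admissible regularization parameters $\lambda_n\to0$ then depend on smoothness. Suppose that the likelihood ratio is smooth and suitably dominated, and that the $\chi^2$ divergence is analytic or lies in a quasi-analytic Denjoy–Carleman class. Then the original condition $\sqrt n\lambda_n\to\infty$ suffices. Every Denjoy–Carleman class that is not quasi-analytic contains a counterexample. If the log-likelihood has $k\ge2$ derivatives, with an envelope having all moments, the oracle property holds when $\liminf n\lambda_n^2/\log n$ exceeds an explicit constant proportional to $1/k$. No smaller constant works for all such models.

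**Key Words:** Identifiability, likelihood ratio, oracle estimator, quasi-analytic class, SCAD, singular information.

## 1 Introduction

A model with superfluous parameters is often singular. When a mixture weight vanishes, the location of that component has no meaning. When a hidden unit is switched off, neither do its incoming weights. The true distribution then corresponds to many parameter values, and the Fisher information degenerates.

Theorem 2 of Fan and Li (2001) does not cover this situation. It assumes identifiability, a positive definite information matrix and three dominated derivatives. It concludes that, if $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$, a root-$n$ consistent local maximizer of the SCAD penalized likelihood is sparse and as efficient as the estimator that knows the correct submodel.

Much subsequent work lets the dimension grow (Fan and Peng, 2004; Fan and Lv, 2011). Other work identifies the good solution as a global maximizer, as the output of an algorithm, or as the only stationary point (Kwon and Kim, 2012; Zhang and Zhang, 2012; Fan, Xue and Zou, 2014; Loh and Wainwright, 2017). These results retain an eigenvalue or strong convexity condition. Shen, Pan and Zhu (2012) assume instead a Hellinger entropy bound and a separation condition, and study $L_0$ and truncated $L_1$ methods.

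Closest to our subject, Yoshida and Yoshida (2024) obtain oracle properties for bridge and adaptive LASSO estimators in non-identifiable models, under structural conditions on the likelihood near the true parameters. Chen and Khalili (2008) and Manole and Khalili (2021) select the order of a mixture by penalizing distances between its atoms. Dinh and Ho (2020) select the inputs of an analytic network by the adaptive group LASSO. To our knowledge, the range of $\lambda_n$ in which SCAD has the oracle property has not been determined for general singular models.

We determine this range, in the worst case over a smoothness class and apart from one critical value. The dimension is fixed, the parameter space is a compact box, and domination conditions are imposed. For quasi-analytic models the range of Fan and Li survives unchanged, and among Denjoy–Carleman classes this characterizes quasi-analyticity. For models with $k\ge2$ derivatives the critical order of $n\lambda_n^2$ is $\log n$, and we find the exact constant. Thus three derivatives, which suffice in a regular model, no longer support the condition $\sqrt n\lambda_n\to\infty$.

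Several ideas are borrowed. Watanabe (2009) used resolution of singularities to control the maximum likelihood ratio of analytic models. Lemma 2 adapts his argument, using the resolution theorem of Bierstone and Milman (2004) and density ratios as in Gassiat (2002) and Liu and Shao (2003). The link between likelihood ratio fluctuations and minimal penalties is familiar from order estimation (Gassiat and van Handel, 2013). Counting the pieces of a $C^k$ map through local polynomial approximation, as in Lemma 3, goes back to Yomdin (1987).

Section 2 derives an inequality from penalized least squares. Section 3 gives the main results, Section 4 gives examples, and Section 5 concludes. The regularity conditions and proofs are collected in the Appendix.

## 2 Penalized least squares and the cost of a variable

For $a>2$, the SCAD penalty is defined by $p_\lambda(0)=0$ and
$$
p'_\lambda(t)=\lambda\quad(0<t\le\lambda),\qquad p'_\lambda(t)=\frac{(a\lambda-t)_+}{a-1}\quad(t>\lambda).
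$$
For $t\ge a\lambda$ it equals its maximum $\bar p=(a+1)\lambda^2/2$.

Consider maximizing $J(z\theta-\theta^2/2)-p_\lambda(|\theta|)$, where $J>0$. At a maximizer with $|\theta|=t>0$, the quadratic part falls short of its own maximum $Jz^2/2$ by $p'_\lambda(t)^2/(2J)$. Since this point must do at least as well as zero,
$$
Jz^2/2\ \ge\ p_\lambda(t)+p'_\lambda(t)^2/(2J).
$$
The right side is the cost of admitting a variable. It satisfies
$$
p_\lambda(t)+\frac{p'_\lambda(t)^2}{2J}\ \ge\ \min\Big\{\frac{\lambda^2}{2J},\ \bar p\Big\}\qquad\text{for all }t>0. \tag{2.1}
$$
This is clear for $t\le\lambda$ and for $t\ge a\lambda$. In between, the left side is monotone, because its derivative is $p'_\lambda(t)[1-1/\{(a-1)J\}]$.

The argument needs only an *upper* bound on the curvature. It therefore remains available when the information matrix is singular.

## 3 Variable selection in singular models

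### 3.1 The penalized likelihood and the oracle

Let $V_1,\dots,V_n$ be independent with density $f(v,\beta_0)$. The parameter space $\Omega\subset\mathbb R^d$ is a product of nondegenerate compact intervals. The model does not change with $n$, and $\beta_0$ may lie on the boundary. We leave $q\ge0$ coordinates unpenalized and let $\mathcal P$ index the others. The support of $\beta$ is $\{j\in\mathcal P:\beta_j\ne0\}$, and $\|\beta\|_0$ is its size. Put
$$
g(v,\beta)=\frac{f(v,\beta)}{f(v,\beta_0)},\qquad \ell=\log g,\qquad L_n(\beta)=\sum_{i=1}^n\ell(V_i,\beta),
$$
$$
Q_n(\beta)=L_n(\beta)-n\sum_{j\in\mathcal P}p_{\lambda_n}(|\beta_j|).
$$
Expectations are taken under the true distribution.

Let $\Omega_0$ be the set of parameters that give the true distribution. Define
$$
s=\min_{\beta\in\Omega_0}\|\beta\|_0,\qquad \Omega_*=\{\beta\in\Omega_0:\|\beta\|_0=s\}.
$$
We may take $\beta_0\in\Omega_*$. The *oracle property* means the following.

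1. **Sparsity.** With probability tending to one, every global maximizer of $Q_n$ has the same support as some member of $\Omega_*$.
2. **Oracle equality.** With probability tending to one, the global maximizers of $Q_n$ are exactly the maximizers of $L_n$ over $\{\beta\in\Omega:\|\beta\|_0\le s\}$.
3. **Consistency.** The largest distance from a global maximizer to $\Omega_*$ tends to zero in probability.

In particular, the estimator selects a correct submodel of minimal size and is an unpenalized maximum likelihood estimator in it.

The information enters only through its diagonal entries for the null coordinates. Let $J$ be the smallest nonnegative number such that
$$
-E\,\partial^2\ell(V,\beta)/\partial\beta_j^2\le J\qquad\text{whenever }\beta\in\Omega_*,\ j\in\mathcal P,\ \beta_j=0 .
$$

### 3.2 Oracle properties

Write $R_n=\sup_\Omega L_n$. Given a sequence $w_n>0$, let $R_n(i)$ be the supremum of $L_n$ over those $\beta\in\Omega$ with at most $i$ penalized coordinates exceeding $w_n$ in absolute value.

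**Lemma 1.** Assume Condition (A), which asks for a common support and two dominated derivatives of $\ell$. Let $\lambda_n\to0$, $w_n\to0$ and $w_n/\lambda_n\to\infty$. Suppose that for some $J'>J$, with probability tending to one,
$$
R_n(s)<\frac{n\lambda_n^2}{2J'},\qquad R_n(s+i)<i\,n\bar p\quad(i=1,\dots,d). \tag{3.1}
$$
Then the oracle property holds. In particular, it holds under (A) if $\lambda_n\to0$ and $R_n=o_P(n\lambda_n^2)$.

In a regular identifiable model $R_n=O_P(1)$, so Lemma 1 recovers the range of Fan and Li for the global maximizer.

For singular models we use Denjoy–Carleman classes. Let $1=m_0\le m_1\le\cdots$ be a log-convex sequence with $\sup_{j\ge1}(m_{j+1}/m_j)^{1/j}<\infty$. A smooth function $D$ belongs to $\mathcal C(m)$ if, on each compact set, there is an $A$ such that
$$
|\partial^\alpha D|\le A^{|\alpha|+1}|\alpha|!\,m_{|\alpha|}\qquad\text{for all }\alpha.
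$$
The class is *quasi-analytic* if $\sum_j m_j/\{(j+1)m_{j+1}\}=\infty$. The choice $m_j\equiv1$ gives the analytic functions.

Condition (C) requires that, near $\Omega_0$, the ratio $g$ be smooth with square integrable envelopes, and that the $\chi^2$ divergence
$$
D(\beta)=E\{g(V,\beta)-1\}^2
$$
belong to $\mathcal C(m)$.

**Theorem 1.** Assume Conditions (A) and (C), with $\mathcal C(m)$ quasi-analytic. If $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$, then the oracle property holds. Moreover, $D(\hat\beta)=O_P(1/n)$ uniformly over the global maximizers $\hat\beta$.

Next consider finite smoothness. Condition (B$_k$) asks for a common support and $k$ derivatives of $\ell$, with an envelope that has moments of all orders. Define
$$
\Lambda_k=\frac1k\max\Big\{\frac{s+q+1}{a+1},\ (s+q)J\Big\}. \tag{3.2}
$$

**Theorem 2.** Assume Condition (B$_k$) for an integer $k\ge2$. If $\lambda_n\to0$ and $\liminf n\lambda_n^2/\log n>\Lambda_k$, then the oracle property holds.

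The first term in (3.2) guards against a large spurious coefficient, and the second against a small one. If (B$_k$) holds for every $k$, any positive value of $\liminf n\lambda_n^2/\log n$ is enough. The choice $n\lambda_n^2/\log n\to\infty$ requires no knowledge of $s$, $J$ or $k$.

**Remark 1:** Suppose that the oracle property holds under (A) and that $\Omega_*=\{\beta_0\}$. Let $\beta_{10}$ collect the nonzero and the unpenalized coordinates, and suppose that these are interior to their intervals. Suppose also that $I_1=-E\nabla_1^2\ell(V,\beta_0)$ is nonsingular and equals the covariance of the corresponding score. Then $\hat\beta_1$ is a consistent root of the likelihood equation of the submodel. The usual Taylor expansion gives
$$
\sqrt n(\hat\beta_1-\beta_{10})\to N(0,I_1^{-1})
$$
in distribution. The full information matrix may be singular, and $\Omega_0$ may be infinite.

**Remark 2:** Theorem 1 also holds for the hard thresholding and minimax concave penalties, with the same proof. Both are differentiable on $(0,\infty)$ with derivative $O(\lambda)$, and are constant beyond a multiple of $\lambda$. For both, the left side of (2.1) is at least a positive multiple of $\lambda^2$.

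### 3.3 Sharpness of the conditions

We say that *selection fails* if, along a subsequence of sample sizes, with probability tending to one every global maximizer has more than $s$ nonzero penalized coordinates.

**Theorem 3.**

(i) Let $k\ge2$ and $s,q\ge0$ be integers, and let $J\ge0$. If $\lambda_n\to0$ and $\liminf n\lambda_n^2/\log n<\Lambda_k$, then selection fails in some model that satisfies (B$_k$) and has these values of $s$, $q$ and $J$.

(ii) If $\lambda_n\to0$ and $\liminf n\lambda_n^2/\log n=0$, then selection fails in some model that satisfies (B$_k$) for every $k$.

(iii) If $\mathcal C(m)$ is not quasi-analytic, then selection fails for some model satisfying (A) and (C) and some sequence with $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$.

By Theorems 1 and 3(iii), the range of Fan and Li is valid for all models satisfying (A) and (C) if and only if $\mathcal C(m)$ is quasi-analytic.

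**Remark 3:** Replace the penalty by that of BIC, $\frac12\|\beta\|_0\log n$. Lemma 3 and the argument leading to (A.2) show that BIC is consistent for $s$ under (B$_k$) when $k>s+q+1$. The first model in the proof of Theorem 3 shows that it can fail when $2\le k<s+q+1$.

## 4 Examples

Suppose that $g(v,\cdot)$ extends holomorphically to a complex neighborhood of $\Omega_0$, with a square integrable envelope. Then Cauchy's estimates give Condition (C) with $m_j\equiv1$. Each example uses this criterion.

**Example 4.1.** (Normal mixtures) With $\phi$ the standard normal density, let
$$
f(v,\beta)=\frac{\phi(v-\theta_0)+\sum_{j=1}^r\pi_j\phi(v-\theta_j)}{1+\sum_{j=1}^r\pi_j}.
$$
The weights $\pi_j\in[0,1]$ are penalized, and the means $\theta_j\in[-B,B]$ are not. Every mixture of at most $r+1$ such components has this form: give the label 0 to the heaviest one. Hence $s+1$ is the true number of components.

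The derivatives in (A) and the complex extension of $g$ are bounded by $Ce^{C|v|}$, so Theorem 1 applies. With probability tending to one, the SCAD estimate is a maximum likelihood fit with the true number of components.

**Example 4.2.** (Neural networks) Let $Y=\eta(x,\beta)+\varepsilon$, with $\varepsilon$ standard normal and independent of $x$. Here $\eta$ is a $\tanh$ network of fixed architecture, whose weights lie in $[-B,B]$ and are all penalized.

If $x$ is bounded, the complex extension of $g$ is bounded by $Ce^{C|\varepsilon|}$. By Theorem 1, SCAD finds the connections of a sparsest network representing the regression function. If $x$ merely has moments of all orders, the derivatives of $\ell$ have polynomial envelopes, and Theorem 2 applies for every $k$.

**Example 4.3.** (Factor analysis) Let $V\sim N(0,\Gamma\Gamma^T+\Psi)$. The loadings in $\Gamma$ lie in $[-B,B]$ and are penalized. The diagonal matrix $\Psi$ has unpenalized entries in a compact subinterval of $(0,\infty)$.

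The derivatives of $\ell$ have polynomial envelopes. On a small complex neighborhood of $\Omega_0$ we have $|g|\le C\exp(\epsilon\|v\|^2)$, with $\epsilon$ as small as desired. Theorem 1 therefore applies, although no rotation is fixed and the number of factors may be overstated.

## 5 Conclusion

In the fixed-dimensional, compact and dominated setting of this paper, the oracle property of SCAD needs neither identifiability nor a nonsingular information matrix. Their removal costs nothing for quasi-analytic models. With $k\ge2$ derivatives, the worst-case threshold is $n\lambda_n^2=\Lambda_k\log n$.

The results concern the global maximizer and give no algorithm for finding it. A particular model may tolerate a smaller $\lambda_n$ than the worst case. We have not treated the critical value $\liminf n\lambda_n^2/\log n=\Lambda_k$ or a growing dimension.

## Appendix: Proofs

**Regularity Conditions:**

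**(A)** The densities $f(\cdot,\beta)$, $\beta\in\Omega$, have a common support. For each $v$ in it, $\ell(v,\cdot)$ is twice continuously differentiable on $\Omega$. Moreover, $|\partial^\alpha\ell(v,\beta)|\le M(v)$ for $|\alpha|\le2$ and $\beta\in\Omega$, where $EM(V)<\infty$.

**(B$_k$)** Condition (A) holds with $k$ derivatives in place of two, and $EM(V)^r<\infty$ for every $r$.

**(C)** There is an open set $U\subset\mathbb R^d$ containing $\Omega_0$ such that each $g(v,\cdot)$ extends from $U\cap\Omega$ to a $C^\infty$ function on $U$. For every $\alpha$, including $\alpha=0$, the variable $\sup_U|\partial^\alpha g(V,\cdot)|$ is square integrable. The function $D$ belongs to $\mathcal C(m)$ on $U$.

Under (A), the uniform law of large numbers applies to $\ell$ and to its second derivatives. The divergence $K(\beta)=-E\ell(V,\beta)$ is continuous and nonnegative, and it vanishes exactly on the compact set $\Omega_0$. Hence, for every neighborhood $U'$ of $\Omega_0$, there is a $c>0$ such that
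$$
P\Big\{\sup_{\Omega\setminus U'}L_n\le-cn\Big\}\to1. \tag{A.1}
$$
We write $\lambda$ for $\lambda_n$, and $C$ for constants that do not depend on $n$.

**Proof of Lemma 1:**

All statements below hold with probability tending to one, simultaneously for all global maximizers $\hat\beta$.

If $s\ge1$, the $s$th largest of the numbers $|\beta_j|$, $j\in\mathcal P$, is continuous in $\beta$ and positive on $\Omega_0$. It is therefore at least $2b$ on $\Omega_0$, for some $b>0$.

Since $Q_n(\hat\beta)\ge Q_n(\beta_0)=-sn\bar p$, we have $L_n(\hat\beta)\ge-sn\bar p$, and $sn\bar p=o(n)$. By (A.1), the distance from $\hat\beta$ to $\Omega_0$ tends to zero. Let $T$ index the $s$ largest penalized coordinates of $\hat\beta$ in absolute value, with $T$ empty if $s=0$. These coordinates exceed $b$, so each pays the penalty $n\bar p$. Consequently,
$$
L_n(\hat\beta)\ge n\sum_{j\in\mathcal P\setminus T}p_\lambda(|\hat\beta_j|). \tag{A.2}
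$$

Suppose that exactly $s+i$ penalized coordinates exceed $w_n$, with $i\ge1$. As $w_n\ge a\lambda$, (A.2) gives $R_n(s+i)\ge i\,n\bar p$, contrary to (3.1). Thus $|\hat\beta_j|\le w_n$ for all $j\in\mathcal P\setminus T$. By compactness, the distance from $\hat\beta$ to $\Omega_*$ tends to zero. A nearest point of $\Omega_*$ has $s$ penalized coordinates of size at least $2b$, so its support is $T$.

Now suppose that $t=|\hat\beta_j|>0$ for some $j\in\mathcal P\setminus T$. If $t\ge a\lambda$, then (A.2) gives $R_n(s+1)\ge n\bar p$, which is excluded. Hence $t<a\lambda$.

The endpoints of the $j$th interval are fixed. For large $n$, that interval therefore contains every number with the sign of $\hat\beta_j$ and absolute value at most $w_n$. Let $e$ be the $j$th coordinate vector multiplied by this sign. By stationarity of $Q_n$, the derivative of $L_n$ at $\hat\beta$ in the direction $e$ is $np'_\lambda(t)$. Put
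$$
\tilde\beta=\hat\beta+\{p'_\lambda(t)/J'\}\,e .
$$
Then $|\tilde\beta_j|\le a\lambda+\lambda/J'\le w_n$, so $\tilde\beta\in\Omega$ and $L_n(\tilde\beta)\le R_n(s)$.

The segment from $\hat\beta$ to $\tilde\beta$ lies within $o_P(1)$ of a point of $\Omega_*$ whose $j$th coordinate is zero. By the uniform law of large numbers and continuity, $-\partial_j^2L_n\le nJ'$ on this segment. Taylor's formula, (A.2) and (2.1) give
$$
R_n(s)\ge L_n(\hat\beta)+\frac{np'_\lambda(t)^2}{2J'}\ge n\Big\{p_\lambda(t)+\frac{p'_\lambda(t)^2}{2J'}\Big\}\ge n\min\Big\{\frac{\lambda^2}{2J'},\bar p\Big\}.
$$
This contradicts (3.1), because $R_n(s)\le R_n(s+1)$. Hence $\hat\beta$ has support $T$.

Finally, if $\|\beta\|_0\le s$, then
$$
L_n(\beta)-sn\bar p\le Q_n(\beta)\le Q_n(\hat\beta)=L_n(\hat\beta)-sn\bar p .
$$
So $\hat\beta$ maximizes $L_n$ among such $\beta$. For any other maximizer of $L_n$ among them, equality holds throughout, so it also maximizes $Q_n$. The last assertion of the lemma follows by taking $w_n=\sqrt\lambda$. ∎

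**Lemma 2.** Assume (A) and (C), with $\mathcal C(m)$ quasi-analytic. Then $R_n=O_P(1)$ and $\sup\{D(\beta):L_n(\beta)\ge0\}=O_P(1/n)$.

**Proof of Lemma 2:**

By (A.1) and compactness, it suffices to work near a single point $\beta'\in\Omega_0$. If $D$ vanishes identically near $\beta'$, then almost surely $L_n$ does too.

Otherwise we apply resolution of singularities in quasi-analytic classes (Bierstone and Milman, 2004, Section 5). It states that a nonzero germ of class $\mathcal C(m)$ becomes locally a monomial times a nonvanishing function, after composition with a proper surjective map of class $\mathcal C(m)$. Since $D\ge0$, the exponents are even. We thus obtain finitely many smooth maps $\varphi:[-1,1]^d\to U$, whose images cover a neighborhood of $\beta'$, such that
$$
D(\varphi(u))=u^{2\kappa}\omega(u).
$$
Here the multi-index $\kappa$ and the smooth positive function $\omega$ depend on $\varphi$.

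Fix one map and put $\delta(v,u)=g(v,\varphi(u))-1$. By (C), $u\mapsto\delta(\cdot,u)$ is a smooth map into $L^2$. Its norm is at most $C|u_j|^{\kappa_j}$ for every $j$. Hence $\partial_j^i\delta(\cdot,u)=0$ in $L^2$ whenever $u_j=0$ and $i<\kappa_j$. By continuity in $u$, these identities hold for all such $u$ outside a single null set of $v$.

Taylor's formula with integral remainder, applied in each coordinate in turn, gives
$$
\delta(v,u)=u^\kappa A(v,u),\qquad A(v,u)=\int_{[0,1]^d}(\partial^\kappa\delta)(v,t_1u_1,\dots,t_du_d)\,\varpi(dt),
$$
for a finite measure $\varpi$. Thus $A$ and its gradient in $u$ have square integrable envelopes. Also $EA(V,u)^2=\omega(u)>0$, first where $u^\kappa\ne0$ and then everywhere by continuity.

A class that is Lipschitz in a bounded Euclidean parameter, with a square integrable Lipschitz constant, is Donsker (van der Vaart, 1998, Example 19.7). Therefore
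$$
G_n=\sup_u\Big|n^{-1/2}\sum_{i=1}^n\{A(V_i,u)-EA(V,u)\}\Big|=O_P(1).
$$
The function $E\min\{A(V,u)^2,1\}$ is continuous and positive on the cube. So, for some $c>0$, with probability tending to one,
$$
\sum_{i=1}^n\min\{A(V_i,u)^2,1\}\ge cn\qquad\text{for all }u.
$$

Let $\varphi(u)\in\Omega$ and $\rho=|u^\kappa|\le1$. Then $E\delta(V,u)=0$. The inequality $\log(1+x)\le x-\min(x^2,1)/4$, valid for $x>-1$, yields
$$
L_n(\varphi(u))\le\rho\sqrt n\,G_n-cn\rho^2/4 .
$$
The right side is at most $G_n^2/c$. It is negative unless $\rho\le4G_n/(c\sqrt n)$. Since $D(\varphi(u))=\rho^2\omega(u)$, both claims follow. ∎

**Proof of Theorem 1:**

Lemma 2 gives $R_n=o_P(n\lambda^2)$, so Lemma 1 applies. By (A.2), $L_n(\hat\beta)\ge0$, and Lemma 2 then bounds $D(\hat\beta)$. ∎

**Lemma 3.** Assume (B$_k$) with $k\ge2$, and let $w_n=n^{-1/(2k)}$. For each $i\ge0$,
$$
R_n(i)\le\Big\{\frac{i+q}{2k}+o_P(1)\Big\}\log n .
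$$

**Proof of Lemma 3:**

We may assume $i+q\le d$. Fix $0<\epsilon<1/4$ and $r>d/\epsilon$. Let $\|\cdot\|_r$ be the $L^r$ norm of a random variable, and let
$$
X(\beta)=L_n(\beta)+nK(\beta)
$$
be the centered log-likelihood.

*Step 1: localization.* Put $H^2(\beta)=E\{g(V,\beta)^{1/2}-1\}^2$ and
$$
\mathcal A=\{\beta:nH^2(\beta)\le(4d+2)\log n\}.
$$
Since $Ee^{L_n(\beta)/2}=(1-H^2/2)^n$, each $\beta\notin\mathcal A$ satisfies $P\{L_n(\beta)\ge-1\}\le Cn^{-2d-1}$. The set $\Omega\setminus\mathcal A$ has an $n^{-2}$-net consisting of at most $Cn^{2d}$ of its own points. The Lipschitz constant of $L_n$ is $O_P(n)$. Hence $L_n<0$ outside $\mathcal A$ with probability tending to one.

For $\beta\in\mathcal A$, use $|x|\le(2+|x|)|e^{x/2}-1|$ and split according to whether $M\le n^{\epsilon/2}$. This gives
$$
nE\ell(V,\beta)^2\le(2+n^{\epsilon/2})^2nH^2(\beta)+nE[M^2I(M>n^{\epsilon/2})]\le Cn^{2\epsilon}.
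$$
By Rosenthal's inequality,
$$
\|X(\beta)\|_r\le C\{(nE\ell^2)^{1/2}+n^{1/r}\|M\|_r\}\le Cn^\epsilon\qquad(\beta\in\mathcal A). \tag{A.3}
$$

*Step 2: polynomial approximation.* Put $h=n^{-1/(2k)-\epsilon}$. Partition $\Omega$ into boxes, called cells, with sides between $h/2$ and $h$. Keep only the cells that meet the set defining $R_n(i)$. Their number is at most
$$
Ch^{-(i+q)}(w_n/h)^{d-i-q}=Cn^{(i+q)/(2k)+d\epsilon}\le Cn^d .
$$
For each cell $c$, let $X_c$ be the Taylor polynomial of $X$ of degree $k-1$ at its center.

Rosenthal's inequality gives $\|\partial^\alpha X(\beta)\|_r\le C\sqrt n$ for $|\alpha|\le k$. So the Sobolev norm of $X$ in $W^{k,r}(\Omega)$ is $O_P(\sqrt n)$. By Morrey's inequality, the derivatives of order $k-1$ are Hölder continuous with exponent $1-d/r$ and constant $O_P(\sqrt n)$. Hence
$$
\max_c\sup_{\beta\in c}|X(\beta)-X_c(\beta)|=O_P(\sqrt n\,h^{k-d/r})=O_P(n^{-(k-1)\epsilon})=o_P(1). \tag{A.4}
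$$
The integral form of the remainder also gives $\|X(\beta)-X_c(\beta)\|_r\le C\sqrt n\,h^k\le C$ on $c$. With (A.3), this shows that $\|X_c(\beta)\|_r\le Cn^\epsilon$ on $c\cap\mathcal A$.

*Step 3: reduction to finitely many points.* Let $N$ be the number of multi-indices with $|\alpha|<k$. For a fixed cell $c$, the derivatives of $X$ of these orders at the center span a subspace of $L^r$ of dimension at most $N$. This subspace contains every $X_c(\beta)$.

By Auerbach's lemma, it has a basis of unit vectors $\xi_{c,l}$ whose coordinate functionals have norm one. Thus, almost surely for all $\beta$,
$$
X_c(\beta)=\sum_l a_{c,l}(\beta)\,\xi_{c,l}.
$$
The coefficients are nonrandom, and $|a_{c,l}(\beta)|\le Cn^\epsilon$ on $c\cap\mathcal A$. Markov's inequality gives
$$
P\{\max_{c,l}|\xi_{c,l}|>n^\epsilon\}\le Cn^{d-r\epsilon}\to0 .
$$

Divide $c\cap\mathcal A$ into at most $Cn^{3N\epsilon}$ classes, within each of which every coefficient varies by at most $n^{-2\epsilon}$. By (A.4), with probability tending to one, $X$ varies by at most 1 within every class.

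In each nonempty class, choose a nonrandom point $\beta'$ at which $nK$ is within 1 of its infimum over the class. Then $L_n(\beta)\le L_n(\beta')+2$ throughout the class.

Since $Ee^{L_n(\beta')}=1$, we have $P\{L_n(\beta')>x\}\le e^{-x}$. There are at most $Cn^{(i+q)/(2k)+(d+3N)\epsilon}$ chosen points. A union bound shows that, with probability tending to one,
$$
R_n(i)\le\Big\{\frac{i+q}{2k}+(d+3N+1)\epsilon\Big\}\log n+2 .
$$
As $\epsilon$ is arbitrary, the lemma follows. ∎

**Proof of Theorem 2:**

By passing to subsequences, we may assume that $n\lambda^2/\log n\to\tau\in(\Lambda_k,\infty]$. If $\tau=\infty$, Lemma 3 with $i=d$ gives $R_n=O_P(\log n)=o_P(n\lambda^2)$, and Lemma 1 applies.

If $\tau<\infty$, take $w_n=n^{-1/(2k)}$, so that $w_n/\lambda\to\infty$. Choose $J'>J$ with $\tau>(s+q)J'/k$. Then
$$
\frac{\tau}{2J'}>\frac{s+q}{2k},\qquad i\,\frac{(a+1)\tau}{2}>i\,\frac{s+q+1}{2k}\ge\frac{s+q+i}{2k}\quad(i\ge1).
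$$
Lemma 3 now gives (3.1), and Lemma 1 completes the proof. ∎

**Proof of Theorem 3:**

In every model below, $V$ is an infinite sequence of independent normal variables with unit variances and mean vector $\mu(\beta)$. The true mean is zero. Thus $\ell(v,\beta)=\langle\mu,v\rangle-\|\mu\|^2/2$, and
$$
L_n(\beta)=\sqrt n\,\langle\mu(\beta),Z\rangle-n\|\mu(\beta)\|^2/2,
$$
where $Z$ has independent standard normal coordinates.

Take $\beta=(\theta,t)\in[1,2]^{s+q}\times[0,1]$, and penalize $t$ and $s$ coordinates of $\theta$. For large $n$, the penalty on $\theta$ is the constant $sn\bar p$. We must show that every global maximizer has $t\ne0$.

*A family of bumps.* Inside a given box in $\mathbb R^{d'}$, choose cubes $B_1,B_2,\dots$ whose concentric doubles are disjoint and lie in the box. Let $\chi$ be a smooth function supported inside the unit cube, with $0\le\chi\le1$ and $\max\chi=1$.

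Cut $B_i$ into $N_i\ge2$ equal cubes $c$ of side $h_i$, and let $\chi_c$ be the rescaled copy of $\chi$ on $c$. Assign to each $c$ its own coordinate vector $e_c$, and reserve one more coordinate vector $e_0$. Given sample sizes $n_i$, put
$$
x_i=(2\log N_i/n_i)^{1/2},\qquad \nu=\sum_i\sum_{c\subset B_i}x_i\chi_ce_c .
$$
Suppose that
$$
\sum_ix_ih_i^{-k}(\log N_i)^{1/2}<\infty. \tag{A.5}
$$
Then $\|\nu\|^2$ is $C^k$, and $\langle\nu,V\rangle$ is almost surely $C^k$. The derivatives of the latter are bounded by a multiple of
$$
\sum_ix_ih_i^{-k}\max_{c\subset B_i}|\langle e_c,V\rangle|,
$$
which is sub-Gaussian. After a null set is discarded, this gives (B$_k$) for each model below.

If $N_i\to\infty$, then at $n=n_i$ the largest value of $\sqrt n\langle\nu,Z\rangle-n\|\nu\|^2/2$ over the peaks of the bumps in $B_i$ is
$$
(2\log N_i)^{1/2}\max_{c\subset B_i}\langle e_c,Z\rangle-\log N_i=\{1+o_P(1)\}\log N_i. \tag{A.6}
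$$

For $0<\gamma<d'/(2k)$, the choice $N_i=\lceil n_i^{\gamma/d'}\rceil^{d'}$ gives $\log N_i\sim\gamma\log n_i$. It also makes $x_ih_i^{-k}$ a negative power of $n_i$, up to a logarithm and a factor depending on $B_i$. So (A.5) holds if the $n_i$ increase fast enough.

*Part (i).* Choose the $n_i$ from a subsequence along which $n\lambda^2/\log n\to\tau<\Lambda_k$. There are two cases.

First suppose that $\tau<(s+q+1)/\{k(a+1)\}$. Take $d'=s+q+1$ and $(a+1)\tau/2<\gamma<d'/(2k)$. Place the bumps in $[1,2]^{s+q}\times[1/2,1]$, and set
$$
\mu(\theta,t)=\sqrt J\,\zeta(t)e_0+\nu(\theta,t).
$$
Here $\zeta$ is smooth, equals $t$ near zero, and vanishes on $[1/2,1]$. This model has the prescribed $s$, $q$ and $J$.

Every point with $t=0$ has $Q_n=-sn\bar p$. By (A.6), at $n=n_i$ some peak has
$$
Q_n\ge\{\gamma+o_P(1)\}\log n-(s+1)n\bar p .
$$
This is larger with probability tending to one, so selection fails.

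Otherwise $\tau<(s+q)J/k$, so that $J>0$ and $d'=s+q\ge1$. Choose $\eta$ and $\gamma$ with $\tau/J<\eta<2\gamma<d'/k$, and place the bumps in $[1,2]^{d'}$. Let $\zeta_i$ be smooth, equal to one on $B_i$, and supported in its double. With $y_i=(\eta\log n_i/n_i)^{1/2}$, set
$$
\mu(\theta,t)=\Big\{\sqrt J\,t-\sum_iy_i\zeta_i(\theta)\Big\}e_0+\nu(\theta).
$$
Let the $n_i$ increase so fast that (A.5) holds and
$$
y_i\|\zeta_i\|_{C^k}\le2^{-i},\qquad \frac{\log n_{i-1}}{\log n_i}\to0,\qquad \sqrt{n_i}\sum_{l>i}x_l(\log N_l)^{1/2}\to0 .
$$
Again the model satisfies (B$_k$) and has the prescribed $s$, $q$ and $J$.

Let $n=n_i$ and $Z_0=\langle e_0,Z\rangle$. For $\theta\notin B_i$, at most one bump is active, and it belongs to another level. Hence, uniformly over such $\theta$ and all $t$,
$$
L_n\le\frac{Z_0^2}{2}+\max_{l<i}\max_{c\subset B_l}\frac{\langle e_c,Z\rangle^2}{2}+\sqrt n\sum_{l>i}x_l\max_{c\subset B_l}|\langle e_c,Z\rangle|=o_P(\log n).
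$$
At the best peak in $B_i$, with $t=0$, (A.6) gives $L_n=\{\gamma-\eta/2+o_P(1)\}\log n$. With probability tending to one, every global maximizer therefore has $\theta\in B_i$.

For all $\theta\in B_i$, the right derivative of $Q_n$ in $t$ at $t=0$ is
$$
\sqrt J(\sqrt n\,Z_0+ny_i)-n\lambda=(n\log n)^{1/2}\{\sqrt{J\eta}-\sqrt\tau+o_P(1)\}.
$$
This is positive with probability tending to one. So no global maximizer has $t=0$.

*Part (ii).* Use the first model with $s=q=J=0$ and $N_i=\lceil n_i^{1/(8i)}\rceil$. Since $\liminf n\lambda^2/\log n=0$, we can choose $n_i\ge2^i$ so large that
$$
N_i\ge i+1,\qquad x_ih_i^{-i}\le n_i^{-1/4},\qquad n\bar p\le\tfrac12\log N_i\ \text{ at }n=n_i .
$$
Then (A.5) holds for every $k$, and (A.6) shows that selection fails.

*Part (iii).* Put $M_j=j!\,m_j$, so that $\sum_jM_j/M_{j+1}<\infty$. We use the classical construction of a bump by infinite convolution (Hörmander, 1983, Section 1.3).

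Choose positive $b_j\to\infty$ such that $a_j=b_jM_j/M_{j+1}$ is still summable. Let $\chi$ be the density of $W+\sum_{j\ge0}a_jW_j$, where $W,W_0,W_1,\dots$ are independent and uniform on $[0,1]$. It is smooth and compactly supported. Differentiating $j$ of the convolution factors gives
$$
\|\chi^{(j)}\|_\infty\le\frac{2^j}{a_0\cdots a_{j-1}}=\frac{2^jM_j}{b_0\cdots b_{j-1}} .
$$
Hence $\sup_jh^{-j}\|\chi^{(j)}\|_\infty/M_j<\infty$ for every $h>0$. This property survives rescaling $\chi$ to have support in $(0,1)$ and maximum one. It also holds for $\chi^2$, by Leibniz's rule and the inequality $m_lm_{j-l}\le m_j$.

Use the first model with $s=q=J=0$, this $\chi$, and $N_i=i+1$. Now $h_i$ does not depend on $n_i$. We can therefore choose increasing $n_i\ge2^i$ so large that $x_ih_i^{-i}\le2^{-i}$ and
$$
\|(x_i^2\chi_c^2)^{(j)}\|_\infty\le2^{-i}M_j\qquad\text{for all }j\ge0\text{ and }c\subset B_i .
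$$
Then (A.5) holds for every $k$, and $\|\nu\|^2\in\mathcal C(m)$.

The class $\mathcal C(m)$ contains the analytic functions and is closed under composition (Bierstone and Milman, 2004, Section 4). Hence $D=\exp(\|\nu\|^2)-1$ belongs to it. The sub-Gaussian envelopes found above make all derivatives of $g$ dominated in $L^2$. Thus (A) and (C) hold, with $U=\mathbb R$.

Finally, define $\lambda_n$ by $n\bar p=\frac12\log N_i$ for $n_i\le n<n_{i+1}$. Then $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. By (A.6), selection fails along $n_i$. ∎
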